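# What an arbitrary positive guide can do to the Nadaraya–Watson estimator for non-negative responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The guided Nadaraya–Watson estimator is studied for non-negative responses when the positive guide may depend on the data in any way. If the sample is connected under the kernel, every positive curve is a guided estimate up to one factor, which is a Perron root. For bounded responses, with positive continuous design density and regression function on $[0,1]^d$, the possible limits of the fitted values are exactly the functions lying on or above the regression function. For positive definite kernels and non-degenerate noise we also determine the asymptotics of the smallest uniform relative error that any guide can give. At the usual bandwidth this error has order $n^{-1/2}$ when $d\le 4$. When $d\ge5$ it is an upward bias of order $n^{-4/(d+4)}$, with a constant given by the Green function of the kernel.

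*Key words:* correction factor, critical dimension, Green function, guided estimation, Nadaraya–Watson estimator, Perron root, unconditional properties.

## Introduction

A guided regression estimator divides the responses by a preliminary curve, smooths the ratios, and multiplies the curve back. Glad (1998a) introduced parametric guides for local polynomials, and Glad (1998b) gave unconditional bias and variance expansions in the Nadaraya–Watson case. The guide enters the leading bias but not the leading variance, and that bias vanishes when the guide is proportional to the regression function $m$. Other forms of correction are treated by Martins-Filho, Mishra and Ullah (2008), Fan, Wu and Feng (2009) and Lee, Mammen, Nielsen and Park (2020). Kernel estimates serve as guides in Linton and Nielsen (1994) and Hengartner, Matzner-Løber, Rouvière and Burr (2009). In these analyses the guide is smooth and settles down to a limit.

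Here we ask how much control the guide has over the estimate when nothing but positivity is required of it. Which curves can it produce, and how accurate can it make the estimator? We know of no earlier treatment of either question. For non-negative responses both reduce to one eigenvalue. The resulting bounds hold for all guides at once, without smoothness, complexity restrictions or sample splitting.

Section 1 describes the set of guided estimates for a given sample, and then its limit for bounded responses on a cube. Guides can drive the fitted values to any function above $m$, but to no function that falls below $m$ on a set of positive measure. Section 2 treats the best guide, for positive definite kernels and a range of bandwidths containing $h\asymp n^{-1/(d+4)}$. This guide is close to $m$, but much more accurate than $m$ used as a guide. It depends on both $m$ and the data, so its error is a benchmark for guided estimators and not the error of a usable procedure.

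The algebra of Section 1 is classical. It consists of the Perron–Frobenius theorem and the Collatz–Wielandt bounds (Horn and Johnson 2013, Chapter 8), and a discrete ground state identity (see Frank and Seiringer 2008). Related variational formulae are in Donsker and Varadhan (1975) and Friedland and Karlin (1975). The closest relatives of Section 2 concern random Schrödinger operators. Bal (2008) proves Gaussian eigenvalue fluctuations for $d\le3$, and Biskup, Fukushima and König (2016) prove them on lattices of any dimension, centred at the expectation. A shift involving a Green function appears in Bal (2010). Our operator lives on a random design, and we identify its centring along with its fluctuations. For eigenvalue fluctuations on a random design without a potential, see Li, García Trillos, Li and Suchan (2025).

## 1 Nadaraya–Watson estimators with an arbitrary start

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in D=[0,1]^d$, $Y\ge0$ and $m(x)=\mathrm E(Y|X=x)$. Let $K$ be a symmetric density on $R^d$ with $K(0)>0$, and put $K_h(t)=h^{-d}K(t/h)$. A *guide* is any function $g:D\to(0,\infty)$. It may depend on $n$, on the sample and on $m$, measurability being assumed where probabilities are taken. The guided estimator is

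$$
\hat m_g(x)=g(x)\sum_{j=1}^n W_j(x)\frac{Y_j}{g(X_j)},\qquad W_j(x)=\frac{K_h(X_j-x)}{\sum_l K_h(X_l-x)}. \tag{1}
$$

A constant guide gives the ordinary Nadaraya–Watson estimator $\tilde m$. Write

$$
\hat f_i=\frac1n\sum_jK_h(X_j-X_i),\qquad \pi_i=\frac{\hat f_i}{\sum_l\hat f_l},\qquad S_{ij}=W_j(X_i).
$$

The matrix $S$ is stochastic, and self-adjoint for the inner product $\langle v,w\rangle=\sum_i\pi_iv_iw_i$. Norms and orthogonality refer to this inner product, and products of vectors are coordinatewise.

Let $J=\{i:Y_i>0\}$, and join $i,j\in J$ when $S_{ij}>0$. We call the sample *connected* if this graph is connected and every $x\in D$ has $K_h(X_j-x)>0$ for some $j\in J$. For a Gaussian kernel, one positive response suffices. For a positive function $u$ on $D$, define

$$
\rho(u)=\text{spectral radius of the matrix }\big(S_{ij}Y_j/u(X_j)\big).
$$

**Theorem 1** *Let the sample be connected and let $u$ be a positive function on $D$.*

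*(a) There is a guide, unique up to a constant factor, for which $\hat m_g$ is proportional to $u$. It gives $\hat m_g=\rho(u)u$ on all of $D$, and it is $C^k$ if $K$ and $u$ are.*

*(b) Every guide satisfies*

$$
\min_i\frac{\hat m_g(X_i)}{u(X_i)}\le\rho(u)\le\max_i\frac{\hat m_g(X_i)}{u(X_i)}.
$$

*Consequently*

$$
\min_g\ \sup_{x\in D}\,\Big|\frac{\hat m_g(x)}{u(x)}-1\Big|=|\rho(u)-1|. \tag{2}
$$

**Proof** Put $z_j=Y_j/u(X_j)$, $r=u/g$ and $r_j=r(X_j)$. The equation $\hat m_g=cu$ reads

$$
c\,r(x)=\sum_{j\in J}W_j(x)z_jr_j,\qquad x\in D. \tag{3}
$$

At the points $X_i$, $i\in J$, it says that $(r_j)_{j\in J}$ is a positive eigenvector of the irreducible matrix $(S_{ij}z_j)_{i,j\in J}$. This matrix has spectral radius $\rho(u)$, since the omitted columns vanish. By the Perron–Frobenius theorem, $\rho(u)$ is a simple positive eigenvalue with a positive eigenvector, and no other eigenvalue has a positive eigenvector. Eq. (3) then determines a positive $r$ on all of $D$, with the stated smoothness.

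For (b), the non-negative matrix $(r_i^{-1}S_{ij}z_jr_j)$ has spectral radius $\rho(u)$ and row sums $\hat m_g(X_i)/u(X_i)$. The spectral radius lies between the smallest and the largest row sum. This gives "$\ge$" in (2), and (a) gives equality. $\square$

Thus $u$ is a guided estimate if and only if $\rho(u)=1$. The data impose just one equation on the final curve. To see what that equation excludes, we use the identity

$$
\sum_i\pi_iz_iv_i^2\,\frac{\hat m_g(X_i)}{u(X_i)}=\langle zv,S(zv)\rangle+\frac12\sum_{i,j}\pi_iS_{ij}z_iz_jr_ir_j\Big(\frac{v_i}{r_i}-\frac{v_j}{r_j}\Big)^2, \tag{4}
$$

valid for every sample, guide and vector $v$. Indeed, the left side equals $\sum_{i,j}\pi_iS_{ij}z_iz_jv_i^2r_j/r_i$, and $\pi_iS_{ij}$ is symmetric in $i$ and $j$.

The assumptions for the rest of the paper are as follows.

**Condition 1**

1. *$X$ has a density $f$, and both $f$ and $m$ are continuous and positive on $D$.*
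2. *$Y$ is non-negative and bounded.*
3. *$K$ is a continuous symmetric density with $K(0)>0$ and $K(t)\le C\exp(-c|t|^2)$.*

Here and below, $c$ and $C$ denote positive constants that may change from line to line. We write

$$
Z_i=\frac{Y_i}{m(X_i)},\qquad \tau^2(x)=\frac{\mathrm{Var}(Y|X=x)}{m^2(x)},\qquad N=nh^d,\qquad d\nu=\frac{f^2\,dx}{\int f^2}.
$$

**Theorem 2** *Assume Condition 1. In (b)–(d), let $h\to0$ and $nh^d/\log n\to\infty$.*

*(a) For every $n$, $h$, guide $g$ and bounded non-random function $\chi$,*

$$
\begin{aligned}
&\mathrm E\,\frac1n\sum_i\hat f_iZ_i\chi^2(X_i)\Big\{\frac{\hat m_g(X_i)}{m(X_i)}-1\Big\}\\
&\qquad\ge\frac{K(0)}{nh^d}\int\chi^2\tau^2f-\frac{n-1}{2n}\iint K_h(x-y)\{\chi(x)-\chi(y)\}^2f(x)f(y)\,dx\,dy .
\end{aligned}
$$

*If $\chi>0$, equality holds for $g=m/\chi$.*

*(b) Let $u:D\to[0,\infty)$ be measurable. There is a sequence of guides with*

$$
\frac1n\sum_i\min\{|\hat m_g(X_i)-u(X_i)|,1\}\to0\quad\text{in probability}
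$$

*if and only if $u\ge m$ almost everywhere. The guides can then be taken continuous and non-random.*

*(c) Let $u$ be continuous and positive. There is a sequence of guides with $\sup_D|\hat m_g-u|\to0$ in probability if and only if $\min_D u/m=1$.*

*(d) For every guide, the statistic $\Delta=\sum_i\pi_iY_i\{\hat m_g(X_i)-\tilde m(X_i)\}$ is non-negative. For every sequence of guides, $n^{-1}\sum_iY_i|\hat m_g(X_i)-m(X_i)|\to0$ in probability if and only if $\Delta\to0$ in probability.*

**Proof** For (a), use (4) with $u=m$ and $v_i=\chi(X_i)$. The average in (a) is then at least

$$
n^{-2}\sum_{i,j}K_h(X_i-X_j)(Z_iZ_jv_iv_j-Z_iv_i^2),
$$

with equality if $r=\chi$. In expectation, the terms with $i=j$ give the first term of the bound. Those with $i\ne j$ give the second after symmetrisation.

The other parts need some approximations, which are used again in Section 2. Say that an event has *overwhelming probability* if its complement has probability $O(n^{-a})$ for every $a$. For fixed $\delta>0$, divide $D$ into $M^d$ congruent cubic cells, where $M=\lceil1/(\delta h)\rceil$. Let $\xi_j$ stand for either $1$ or $Z_j$. For fixed $\eta>0$, Bernstein's inequality and a union bound show that, with overwhelming probability,

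$$
\Big|\frac1n\sum_{X_j\in U}\xi_j-\int_Uf\Big|\le\eta\int_Uf\qquad\text{for every cell }U. \tag{5}
$$

Taking $\delta$ small and $\eta<1$ shows that the sample is connected with overwhelming probability.

Let $\varphi$ be continuous on $D$, and let $L$ be bounded and uniformly continuous on $R^d$. Put $F(y)=K_h(y-x)\varphi(y)L((y-x')/h)$. By Condition 1, the sum over cells of volume times oscillation of $F$ is arbitrarily small for small $\delta$, uniformly in $x$ and $x'$. Hence (5) and the Borel–Cantelli lemma give, almost surely,

$$
\sup_{x,x'\in D}\Big|\frac1n\sum_j\xi_jF(X_j)-\int_DFf\Big|\to0. \tag{6}
$$

Since $\int_DK_h(y-x)\,dy\ge c$ on $D$, the $\hat f_i$ are eventually bounded away from zero and infinity. Also $\hat f_i-f(X_i)\to0$ uniformly for $X_i$ in compact subsets of the interior. With the law of large numbers we obtain, almost surely,

$$
\max_i\Big|\sum_jS_{ij}\xi_j\varphi(X_j)-\varphi(X_i)\Big|\to0,\qquad \sum_i\pi_i\xi_i\varphi(X_i)\to\int\varphi\,d\nu. \tag{7}
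$$

The second limit holds for all bounded measurable $\varphi$.

For necessity in (b), fix $\eta\in(0,1/2)$ and let $T=\{u\le(1-2\eta)m\}$. Let $v_i$ be the indicator that $X_i\in T$ and $\hat m_g(X_i)\le(1-\eta)m(X_i)$. The assumed convergence gives $\sum_i\pi_i|v_i-1_T(X_i)|\to0$ in probability. For $v,v'\in[0,1]^n$ we have

$$
|\langle Zv,S(Zv)\rangle-\langle Zv',S(Zv')\rangle|\le C\sum_i\pi_i|v_i-v_i'|.
$$

Approximating $1_T$ in $L^1$ by continuous functions and using (7), we find $\langle Zv,S(Zv)\rangle\to\nu(T)$ in probability. On the other hand, (4) with $m$ in the role of $u$ gives

$$
\langle Zv,S(Zv)\rangle\le(1-\eta)\sum_i\pi_iZ_i1_T(X_i)\to(1-\eta)\nu(T).
$$

So $\nu(T)=0$ for every $\eta$.

For sufficiency, let $\Lambda(\theta)=\int\exp(\theta^Tt)K(t)\,dt$, and take $g=\exp(\phi/h)$ with $\phi$ Lipschitz. Let $x$ be an interior point where $\phi$ is differentiable. Given $X_1=x$, the variable

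$$
\frac1n\sum_jK_h(X_j-x)Y_j\exp[\{\phi(x)-\phi(X_j)\}/h]
$$

has variance $O(1/N)$. By dominated convergence, its mean tends to $f(x)m(x)\Lambda(\nabla\phi(x))$. So the average in (b) tends to zero in mean for $u=m\Lambda(\nabla\phi)$.

By a diagonal argument, the functions attainable in this sense with continuous non-random guides form a set closed under convergence in measure. For smooth $s$, the function $\phi_k(x)=k^{-1}s(x)\,\mathrm{dist}(kx_1,\mathbb Z)$ has gradient $\pm s(x)e_1+O(1/k)$ almost everywhere, where $e_1$ is the first unit vector. As $\Lambda$ is even, $m\Lambda(se_1)$ is attainable for smooth $s$, and hence for measurable $s$. Finally, $t\mapsto\Lambda(te_1)$ increases continuously from $1$ to $\infty$ on $[0,\infty)$, so every $u\ge m$ has this form.

For (c), by (2) it suffices to prove $\rho(u)\to\max m/u$. Theorem 1(b) with $g=u$, together with (7), gives $\limsup\rho(u)\le\max m/u$. For the converse, take the guide with $\hat m_g=\rho(u)u$. Apply (4) with $m$ in the role of $u$ and $v_i=\chi(X_i)$, where $\chi\not\equiv0$ is continuous. By (7),

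$$
\liminf\rho(u)\ge\int\chi^2d\nu\Big/\int\chi^2(u/m)\,d\nu .
$$

Now concentrate $\chi$ near a maximiser of $m/u$.

For (d), put $a_{ij}=\pi_iS_{ij}Y_iY_j$, $t_{ij}=g(X_i)/g(X_j)$ and $s_{ij}=t_{ij}+t_{ji}-2\ge0$. Eq. (4) with $u=1$ and $v=1$ gives $\Delta=\frac12\sum a_{ij}s_{ij}$. Since $|t_{ij}-1|+|t_{ji}-1|=\{s_{ij}(s_{ij}+4)\}^{1/2}$, the Cauchy–Schwarz inequality yields

$$
\Delta\le\sum_i\pi_iY_i|\hat m_g(X_i)-\tilde m(X_i)|\le\sum_{i,j}a_{ij}|t_{ij}-1|\le\{\Delta(\Delta+2\max_iY_i^2)\}^{1/2}.
$$

The claim follows because $\pi_i\asymp1/n$ and, by (7), $\max_i|\tilde m(X_i)-m(X_i)|\to0$. $\square$

For Lipschitz $\chi$ the bound in (a) is at least $-Ch^2$. In this weighted sense, no guide gives a downward bias of larger order than a smooth fixed guide can give, whereas (b) shows that the upward error is unlimited. Part (d) says that a rough guide and an overfitted guide reveal themselves in the same way: both increase the inner product between responses and fitted values.

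## 2 Nadaraya–Watson estimators with the best start

Let $g^*$ be the guide of Theorem 1 for $u=m$, and write $\rho=\rho(m)$. On connected samples $\hat m_{g^*}=\rho m$, and by (2) no guide has uniform relative error below $|\rho-1|$. We now determine the size of this error. Put

$$
R_h=\begin{cases}1/h,&d=1,\\ \log(1/h),&d=2,\\ 1,&d\ge3,\end{cases}\qquad\qquad\kappa_n=\frac{R_h}{nh^{d+2}}.
$$

**Condition 2** *The Fourier transform of $K$ is non-negative, $\int\tau^2>0$, $h\to0$ and $\kappa_n\log n\to0$.*

This allows the Gaussian and the product triangular kernel, and $h\asymp n^{-1/(d+4)}$ in every dimension. With $K^{*k}$ the $k$-fold convolution of $K$, define

$$
V=\frac{\int\tau^2f^3}{(\int f^2)^2},\qquad\qquad b=\frac{\int\tau^2f}{\int f^2}\,\sum_{k=1}^\infty K^{*k}(0)\quad(d\ge3).
$$

The series is the Green function at the origin of the random walk with step density $K$. Set $b_n=b/(nh^d)$ for $d\ge3$ and $b_n=0$ for $d\le2$. Finally, let $\varepsilon_i=Z_i-1$ and $\bar\varepsilon=\sum_i\pi_i\varepsilon_i$.

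**Theorem 3** *Assume Conditions 1 and 2.*

*(a) We have $\sqrt n\,\bar\varepsilon\to\mathcal N(0,V)$ in distribution, and*

$$
\mathrm E(\rho-1-\bar\varepsilon-b_n)^2=o(n^{-1}+b_n^2),\qquad \mathrm E(\rho-1)^2=(V/n+b_n^2)\{1+o(1)\}.
$$

*For $d\ge3$, $b$ is finite and $\mathrm E\rho=1+b_n\{1+o(1)\}$.*

*(b) The smallest weighted mean error at the design points is*

$$
\inf_g\sum_i\pi_iZ_i\Big|\frac{\hat m_g(X_i)}{m(X_i)}-1\Big|=\max(\rho-1,0)+o_P(n^{-1/2}+b_n).
$$

*(c) If $g^*$ is scaled so that $r_i=m(X_i)/g^*(X_i)$ has $\sum_i\pi_ir_i=1$, then $\sum_i\pi_i(r_i-1)^2=O_P(\kappa_n)$.*

**Proof** The matrix $S\,\mathrm{diag}(Z)$ is a perturbation of $S$. The spectral gap of $S$ shrinks with $h$ while the $\varepsilon_i$ stay of order one, so we measure the perturbation against the quadratic form

$$
\mathcal E(y)=\langle y,(I-S)y\rangle=\tfrac12\sum_{i,j}\pi_iS_{ij}(y_i-y_j)^2 .
$$

*Step 1: bounds for the design.* Choose $\delta$ so that $K(t)\ge K(0)/2$ when $|t|_\infty\le2\delta$. Let $\Omega$ be the event (5) for this $\delta$, with $\xi_j=1$ and $\eta=1/2$. It depends only on the design and has overwhelming probability. We work on $\Omega$.

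Each cell contains between $cN$ and $CN$ points. Hence $\pi_i\asymp1/n$ and $S_{ij}\le C/N$. Moreover $S_{ij}\ge c/N$ when $X_i$ and $X_j$ lie in the same cell or in cells $U\sim U'$ sharing a face. Let $\bar y_U$ be the arithmetic mean of a vector $y$ over the cell $U$, and let $U(i)$ be the cell of $X_i$. Keeping only these pairs and using Jensen's inequality,

$$
\mathcal E(y)\ge\frac cn\sum_i(y_i-\bar y_{U(i)})^2+\frac c{M^d}\sum_{U\sim U'}(\bar y_U-\bar y_{U'})^2 .
$$

The Laplacian of the grid of cells has a product cosine eigenbasis indexed by $l\in\{0,\dots,M-1\}^d$. This basis is orthonormal for the uniform distribution and bounded by $2^{d/2}$. Its eigenvalues are

$$
\mu_l=\sum_{a=1}^d4\sin^2\frac{\pi l_a}{2M}\ge\frac{4|l|^2}{M^2}.
$$

If $\alpha_l$ are the coefficients of $\bar y$ in this basis, then

$$
\mathcal E(y)\ge\frac cn\sum_i(y_i-\bar y_{U(i)})^2+c\sum_l\mu_l\alpha_l^2,\qquad \|y\|^2\le\frac Cn\sum_i(y_i-\bar y_{U(i)})^2+C\sum_l\alpha_l^2. \tag{8}
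$$

By Condition 2, $S$ is positive semidefinite, with eigenvalues $1=\lambda_0\ge\lambda_1\ge\dots\ge0$. Impose $\alpha_l=0$ for the $k$ shortest vectors $l$, or for all $l$ if $k\ge M^d$. Then (8) and the Courant–Fischer theorem give

$$
1-\lambda_k\ge c\min(1,h^2k^{2/d}),\qquad k\ge1. \tag{9}
$$

Let $\Pi$ be the orthogonal projection onto $1^\perp$, and put $G=S(I-S)^{-1}\Pi=\sum_{k\ge1}S^k\Pi$. By (9), $\|G\|\le Ch^{-2}$. From $\lambda/(1-\lambda)=\lambda+\lambda^2/(1-\lambda)$ and the spectral theorem,

$$
G_{ii}\le S_{ii}+\pi_i\sup_{0\ne y\perp1}(Sy)_i^2/\mathcal E(y).
$$

For $y\perp1$ also $Sy\perp1$, so $|(Sy)_i|\le2\max_j|(Sy)_j-\alpha_0|$. By the Cauchy–Schwarz inequality and (8),

$$
|(Sy)_j-\alpha_0|^2\le2\sum_kS_{jk}(y_k-\bar y_{U(k)})^2+2^{d+1}\Big(\sum_{l\ne0}\mu_l^{-1}\Big)\sum_l\mu_l\alpha_l^2\le Ch^{-d}R_h\,\mathcal E(y),
$$

since $\sum_{l\ne0}\mu_l^{-1}\le CM^2\sum_{l\ne0}|l|^{-2}\le Ch^{-d}R_h$. We conclude that

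$$
G_{ii}\le CR_h/N,\qquad\sum_jG_{ij}^2\le C(G^2)_{ii}\le C\|G\|\,G_{ii}\le C\kappa_n. \tag{10}
$$

*Step 2: bounds for the noise.* Fix $\eta\in(0,1/4)$. The constants below do not depend on $\eta$. We claim that, with overwhelming probability,

$$
|\bar\varepsilon|\le\eta(1-\lambda_1),\qquad\max_i|(G\varepsilon)_i|\le\eta,\qquad\|G^{1/2}\mathrm{diag}(\varepsilon)G^{1/2}\|\le\eta. \tag{11}
$$

Given the design, the $\varepsilon_i$ are independent, centred and bounded. The first two bounds therefore follow from Hoeffding's inequality, using (9), (10), $nh^4\ge1/\kappa_n$ and $\kappa_n\log n\to0$.

For the third we use the matrix Hoeffding inequality (Tropp 2012, Theorem 1.3). If $T_i$ are independent centred self-adjoint $n\times n$ matrices with $T_i^2\preceq B_i^2$ for fixed self-adjoint $B_i$, then

$$
P\Big(\Big\|\sum_iT_i\Big\|\ge t\Big)\le2n\exp\Big\{-t^2\Big/\Big(8\Big\|\sum_iB_i^2\Big\|\Big)\Big\}.
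$$

Our matrix is $\sum_i\varepsilon_iH_i$, where $H_i=G^{1/2}\Pi_iG^{1/2}$ and $\Pi_i$ is the projection onto coordinate $i$. Here $H_i\succeq0$, $H_i^2=G_{ii}H_i$ and $\sum_iH_i=G$. Hence $\|\sum_iH_i^2\|\le C\kappa_n$, and the failure probability is at most $2n\exp(-c\eta^2/\kappa_n)$.

*Step 3: expansion of $\rho$.* The number $\rho$ is the largest eigenvalue of the positive semidefinite operator $A=S^{1/2}\mathrm{diag}(Z)S^{1/2}$. For $w=a1+y$ with $y\perp1$,

$$
\langle w,Aw\rangle-(1+\bar\varepsilon)\|w\|^2=2a\langle\varepsilon,S^{1/2}y\rangle-\mathcal E(y)+\langle S^{1/2}y,\varepsilon S^{1/2}y\rangle-\bar\varepsilon\|y\|^2. \tag{12}
$$

We have $S^{1/2}y=G^{1/2}(I-S)^{1/2}y$. So under (11), each of the last two terms is at most $\eta\mathcal E(y)$ in absolute value. Also $|\langle\varepsilon,S^{1/2}y\rangle|\le\{Q\mathcal E(y)\}^{1/2}$, where $Q=\langle\varepsilon,G\varepsilon\rangle$. Thus (12) is at most

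$$
2|a|\{Q\mathcal E(y)\}^{1/2}-(1-2\eta)\mathcal E(y)\le a^2Q/(1-2\eta). \tag{13}
$$

For a lower bound, take $w_0=1+y_0$ with $y_0=S^{1/2}(I-S)^{-1}\Pi\varepsilon$. Then $S^{1/2}y_0=G\varepsilon$ and $\mathcal E(y_0)=Q$, so (12) is at least $(1-2\eta)Q$. By (11), $\|y_0\|^2=Q+\|G\varepsilon\|^2\le C\eta$. With $\rho_0=\langle w_0,Aw_0\rangle/\|w_0\|^2$, we have shown that

$$
1+\bar\varepsilon+(1-C\eta)Q\le\rho_0\le\rho\le1+\bar\varepsilon+(1+C\eta)Q. \tag{14}
$$

*Step 4: the linear and quadratic terms.* Write $\mathbf X$ for the design. We have $\mathrm E(\bar\varepsilon|\mathbf X)=0$. By (6) and (7), $n\mathrm{Var}(\bar\varepsilon|\mathbf X)=n\sum_i\pi_i^2\tau^2(X_i)\to V$ almost surely, and this quantity is bounded on $\Omega$. Lindeberg's theorem gives the normal limit, and bounded convergence gives $n\mathrm E\bar\varepsilon^2\to V$.

For $Q=\sum_{i,j}\pi_iG_{ij}\varepsilon_i\varepsilon_j$, Eq. (10) yields

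$$
\mathrm E(Q|\mathbf X)=\sum_i\pi_i\tau^2(X_i)G_{ii}\le\frac{CR_h}N,\qquad\mathrm{Var}(Q|\mathbf X)\le C\sum_{i,j}\pi_i^2G_{ij}^2\le\frac{C\kappa_n}n. \tag{15}
$$

For $d\le2$ the conditional mean is negligible, since $n(R_h/N)^2\le\kappa_n\log n$ for large $n$.

Now let $d\ge3$. For fixed $k$ we have $N(S^k)_{ij}\le C$ and, almost surely,

$$
N(S^k)_{ij}=K^{*k}\{(X_i-X_j)/h\}/f(X_i)+o(1),
$$

uniformly in $j$ and in $X_i$ within any compact subset of the interior. For $k=1$ this follows from the convergence of $\hat f_i$. For the induction step, write $(S^{k+1})_{ij}=\sum_lS_{il}(S^k)_{lj}$. Points $X_l$ outside a slightly larger compact set carry total weight $o(1)$, and (6) applies with $\varphi=1/f$ and $L=K^{*k}$. Since $(S^k\Pi)_{ii}=(S^k)_{ii}-\pi_i$ and $N\pi_i\le Ch^d$, Eq. (7) gives

$$
N\sum_i\pi_i\tau^2(X_i)(S^k\Pi)_{ii}\to K^{*k}(0)\int\tau^2f\Big/\int f^2 .
$$

These terms are non-negative and their sum over $k$ is bounded by (15), so $b<\infty$. The terms with $k>\ell$ sum to at most

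$$
Ch^d\sum_{j\ge1}\frac{\lambda_j^{\ell+1}}{1-\lambda_j}\le C\int_0^1s^{-2/d}\exp(-c\ell s^{2/d})\,ds+C(1-c)^\ell .
$$

Here we split the sum at $j=h^{-d}$ and used (9) and $\mathrm{tr}\,S\le Ch^{-d}$. As $d\ge3$, the bound tends to zero when $\ell\to\infty$, uniformly in $n$. Hence $N\mathrm E(Q|\mathbf X)\to b$ almost surely.

By (15) and bounded convergence, $\mathrm E\{(Q-b_n)^2;\Omega\}=o(n^{-1}+b_n^2)$ in every dimension, and $\mathrm E(Q;\Omega)=b_n\{1+o(1)\}$ for $d\ge3$. The exceptional events do not affect these moments, because $\rho$ and $\bar\varepsilon$ are always bounded and $Q\le Ch^{-2}$ on $\Omega$. Part (a) now follows from (14), as $\eta$ is arbitrary.

*Step 5: parts (b) and (c).* Let $v=S^{1/2}w_0=1+G\varepsilon$, so that $|v_i-1|\le\eta$. By the Cauchy–Schwarz inequality,

$$
\langle Zv,S(Zv)\rangle=\|Aw_0\|^2\ge\rho_0\langle w_0,Aw_0\rangle=\rho_0\sum_i\pi_iZ_iv_i^2 .
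$$

Hence, by (4), all guides simultaneously satisfy

$$
\sum_i\pi_iZ_iv_i^2\Big\{\frac{\hat m_g(X_i)}{m(X_i)}-1\Big\}\ge(\rho_0-1)\sum_i\pi_iZ_iv_i^2 .
$$

Since $\sum_i\pi_iZ_i=1+\bar\varepsilon$, the infimum in (b) is at least $(1-C\eta)\max(\rho_0-1,0)$. By (14), $\rho-\rho_0\le C\eta Q$. Both $Q$ and $\rho-1$ are $O_P(n^{-1/2}+b_n)$, so the lower bound in (b) follows.

For the upper bound we may assume that the sample is connected. If $\rho\ge1$, the guide $g^*$ has loss $(1+\bar\varepsilon)(\rho-1)$. If $\rho<1$, choose $i\in J$, and let $u$ equal $m$ except for a smaller value at $X_i$. As this value decreases to zero, $\rho(u)$ varies continuously and $\rho(u)\ge S_{ii}Y_i/u(X_i)\to\infty$. So $\rho(u)=1$ for some value. Theorem 1 then provides a guide with $\hat m_g=u$, whose loss is at most $\pi_iZ_i=O(1/n)$.

For (c), let $w=a1+y$ be a top eigenvector of $A$. Testing with the vector $1$ shows $\rho\ge1+\bar\varepsilon$, so (12) is non-negative at $w$. By (13), $\mathcal E(y)\le16a^2Q$, and in particular $a\ne0$. Take $a=1$. Then $S^{1/2}w$ is an eigenvector of $S\,\mathrm{diag}(Z)$ for the simple eigenvalue $\rho$, with $\pi$-mean one, so it equals $r$. Finally, $\|r-1\|^2\le\|y\|^2\le Ch^{-2}Q=O_P(\kappa_n)$ by (9) and (15). $\square$

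At the usual bandwidth $h=h_0n^{-1/(d+4)}$, Theorem 3 gives three regimes:

$$
\begin{aligned}
\sqrt n\,(\rho-1)&\to\mathcal N(0,V)&&\text{in distribution, for }d\le3,\\
\sqrt n\,(\rho-1)&\to\mathcal N(bh_0^{-4},V)&&\text{in distribution, for }d=4,\\
n^{4/(d+4)}(\rho-1)&\to bh_0^{-d}&&\text{in probability, for }d\ge5.
\end{aligned}
$$

By Theorem 1, the probability that some guide keeps the estimate at or below $m$ at all design points therefore tends to $1/2$, $\Phi(-bh_0^{-4}V^{-1/2})$ and $0$, respectively. For $d\ge5$, part (b) shows that no guide brings even the mean absolute error at the design points below order $n^{-4/(d+4)}$.

The correct guide $g=m$ has pointwise error of the much larger order $n^{-2/(d+4)}$, although by part (c) it is close to $g^*$. Its leading relative variance is $K^{*2}(0)\tau^2(x)/\{nh^df(x)\}$. For $d\ge3$, the $\nu$-average of this expression is exactly the term $k=2$ of $b_n$. So the best guide removes the local fluctuations but leaves a bias of the same order as their variance. For the standard Gaussian kernel the series in $b$ equals $(2\pi)^{-d/2}\zeta(d/2)$, which is $1/24$ in the critical dimension four.

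**Remark** Some of the restrictions are inherent in allowing arbitrary guides. Theorem 2(b) concerns the design points, because changing $g$ elsewhere changes $\hat m_g$ there at will. The response weights in Theorem 2(a) cannot be dropped. For example, if $Y$ is positive, non-constant and independent of $X$, the guide $g(X_i)=Y_i^{1/2}$ gives fitted values whose average tends to $(\mathrm EY^{1/2})^2<m$. Non-negativity of the responses and of the smoothing weights is used throughout, so the results do not cover local linear or higher order kernel weights. Positive definiteness of $K$ and the stronger bandwidth requirement of Condition 2 enter only in Theorem 3, and we have not determined how far they can be relaxed.

## References

Bal, G. (2008). Central limits and homogenization in random media. *Multiscale Modeling and Simulation* **7**, 677–702.

Bal, G. (2010). Homogenization with large spatial random potential. *Multiscale Modeling and Simulation* **8**, 1484–1510.

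Biskup, M., Fukushima, R. and König, W. (2016). Eigenvalue fluctuations for lattice Anderson Hamiltonians. *SIAM Journal on Mathematical Analysis* **48**, 2674–2700.

Donsker, M.D. and Varadhan, S.R.S. (1975). On a variational formula for the principal eigenvalue for operators with maximum principle. *Proceedings of the National Academy of Sciences USA* **72**, 780–783.

Fan, J., Wu, Y. and Feng, Y. (2009). Local quasi-likelihood with a parametric guide. *The Annals of Statistics* **37**, 4153–4183.

Frank, R.L. and Seiringer, R. (2008). Non-linear ground state representations and sharp Hardy inequalities. *Journal of Functional Analysis* **255**, 3407–3430.

Friedland, S. and Karlin, S. (1975). Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Mathematical Journal* **42**, 459–490.

Glad, I.K. (1998a). Parametrically guided non-parametric regression. *Scandinavian Journal of Statistics* **25**, 649–668.

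Glad, I.K. (1998b). A note on unconditional properties of a parametrically guided Nadaraya–Watson estimator. *Statistics and Probability Letters* **37**, 101–108.

Hengartner, N., Matzner-Løber, E., Rouvière, L. and Burr, T. (2009). Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128.

Horn, R.A. and Johnson, C.R. (2013). *Matrix Analysis*, 2nd edition. Cambridge University Press, Cambridge.

Lee, Y.K., Mammen, E., Nielsen, J.P. and Park, B.U. (2020). Nonparametric regression with parametric help. *Electronic Journal of Statistics* **14**, 3845–3868.

Li, C., García Trillos, N., Li, H. and Suchan, L. (2025). Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv:2507.18803.

Linton, O. and Nielsen, J.P. (1994). A multiplicative bias reduction method for nonparametric regression. *Statistics and Probability Letters* **19**, 181–187.

Martins-Filho, C., Mishra, S. and Ullah, A. (2008). A class of improved parametrically guided nonparametric regression estimators. *Econometric Reviews* **27**, 542–573.

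Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.
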